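# How Many Velocities Can a Randomized Stepped Frequency Radar Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized stepped frequency radar (RSFR) with $N$ pulses and $M$ carriers cannot reconstruct the range profiles of more than $N/M$ extended targets. We ask how many of their *velocities* it can find, and answer with sharp constants for Rayleigh targets in the noiseless narrowband model. As $M\to\infty$, the best possible hit rate drops from one to zero at $N/\sqrt{M\log M}$ targets, and the ordinary matched filter attains this threshold. For $M$ at least of order $\log N$, we also determine the threshold for finding every velocity, both for the matched filter and for the best estimator. The two formulas differ by exactly $N/M$, and a polynomial-time adaptive filter closes the gap. When $M=o(\log N)$, no estimator finds every velocity of $(1+\epsilon)N/M$ targets. The thresholds also hold for every deterministic hopping code that meets explicit coherence conditions.

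## I. Introduction

An RSFR obtains high range resolution by hopping among $M$ carriers during a burst of $N$ pulses. An extended target occupies one velocity cell and up to $M$ range cells, so a scene of $K$ targets is block sparse. Wang, Huang and Liu [1], extending the point-target analysis of [2], showed that mixed $\ell_{2,1}$ minimization recovers such a scene when $K=O(N/(M\log MN))$. Li et al. [3] later approximated its phase transition by that of a Gaussian matrix. These results concern the whole scene, which has $KM$ unknowns, so they are confined to $KM\le N$.

The experiments of [1] also use a coarser output, the *velocity spectrum*, which records the norm of each estimated block. Locating the occupied velocity cells does not require solving for the range profiles, and the count $KM\le N$ need not apply. We ask what replaces it, and how far the matched filter is from the best possible processor.

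It is known that a common support can be identifiable when the signals are not [4]–[6]. The closest work is by Ramesh, Murthy and Tyagi [7]. In our notation, they observe $M$ jointly sparse random vectors through independent matrices with $L<K/2$ rows and i.i.d. subgaussian entries. They prove that exact support recovery takes $M=\Theta((K/L)^2\log N)$ vectors, and their estimator is a matched filter. Setting $L=N/M$ suggests the order $N/\sqrt{M\log N}$ for exact recovery. Their theorem does not cover the partitioned Fourier matrix of an RSFR, and it leaves the constants undetermined.

We prove three sharp thresholds for the RSFR matrix.

1. *Almost all velocities.* The threshold is $N/\sqrt{M\log M}$, however slowly $M$ grows. The matched filter succeeds below it. Above it, every estimator has a vanishing hit rate.
2. *All velocities, by the matched filter.* The threshold is the explicit number $K_{\rm mf}$ in (8).
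3. *All velocities, by any estimator.* The threshold is $K_{\rm mf}+N/M$, and it is attained in polynomial time.

The main tool is an entrywise estimate for the inverse echo covariance. It needs only the block coherences studied in [1], and it holds down to $K=(1+\epsilon)N/M$, where matrix Chernoff bounds give no information.

Several ideas come from elsewhere. Our thresholds are analogues of those for sparse Gaussian means [8]. Refining a rough estimate on fresh data, and proving converses by local exchanges, are standard in exact recovery [9], [10]. The gain of $N/M$ parallels the gain of the MMSE receiver over the matched filter for random spreading sequences [11].

Section II gives the model and Section III the recovery criteria. Section IV states the results, Section V evaluates them, and Section VI concludes. Proofs are in the appendices.

*Notation.* We write $\mathbb N=\{0,\dots,N-1\}$, $\mathbb M=\{0,\dots,M-1\}$ and $L=N/M$. Cell indices are taken modulo $N$, and logarithms are natural. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Error terms are uniform over cells and carriers. Throughout, $\epsilon,\alpha\in(0,1)$ and $c>0$ are fixed, and
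$$2\le M\le N^{1-\alpha}.$$

## II. RSFR Signal Model

### A. Echoes of extended targets

Pulse $n$ uses carrier $C_n$, where the $C_n$ are independent, uniform on $\mathbb M$, and known to the receiver. As in the analysis of [1, Sec. IV], we neglect noise and the dependence of the Doppler shift on the carrier. The echo is
$$\mathbf y=\sum_{q\in\mathbb T}\boldsymbol\Psi_q\mathbf x_q,\qquad [\boldsymbol\Psi_q]_{n,p}=N^{-1/2}e^{j2\pi(pC_n/M+qn/N)}.$$
Here $\mathbb T\subset\mathbb N$ is the set of occupied velocity cells, and $\mathbf x_q\in\mathbb C^M$ is a range profile.

We use the scene model simulated in [1]. The set $\mathbb T$ is a uniformly random $K$-subset, and the profile entries are i.i.d. circular Gaussian. The code, support and profiles are independent. The variance of the entries is immaterial, and we set it to $L$.

### B. Separation by carrier

Let $\Omega_m=\{n:C_n=m\}$ and $L_m=|\Omega_m|$. Let $\mathbf y_m$ be the restriction of $\mathbf y$ to $\Omega_m$, and put $\mathbf a_{m,q}=(e^{j2\pi qn/N})_{n\in\Omega_m}$. Then
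$$\mathbf y_m=\sum_{q\in\mathbb T}g_{m,q}\mathbf a_{m,q},\qquad g_{m,q}=N^{-1/2}\sum_p[\mathbf x_q]_pe^{j2\pi pm/M}.$$
The $g_{m,q}$ are i.i.d. $\mathcal{CN}(0,1)$. Given the code and $\mathbb T$, the $\mathbf y_m$ are therefore independent, with
$$\mathbf y_m\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_m(\mathbb T)),\qquad \boldsymbol\Sigma_m(\mathbb S):=\sum_{q\in\mathbb S}\mathbf a_{m,q}\mathbf a_{m,q}^H .$$
Note that $\boldsymbol\Sigma_m(\mathbb N)=N\mathbf I$.

Define $Z_m(d)=\mathbf a_{m,q}^H\mathbf a_{m,q+d}=\sum_{n\in\Omega_m}e^{j2\pi dn/N}$. By [1, Lemma 2], the intra-block and inter-block coherences are
$$\mu_I=\max_m|L_m/L-1|,\qquad \mu_B=\max_{m,\,d\ne0}|Z_m(d)|/L .$$

## III. Velocity Recovery

### A. Criteria and the matched filter

An *estimator* maps the echo and the code to a $K$-subset $\hat{\mathbb T}$. Its *hit rate* is $|\hat{\mathbb T}\cap\mathbb T|/K$, and it is *exact* if $\hat{\mathbb T}=\mathbb T$.

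For a nonempty set $\mathbb B$ of carriers, let $\hat{\mathbb T}_{\mathbb B}$ consist of the $K$ cells with the largest values of
$$S_q=\frac1{|\mathbb B|L^2}\sum_{m\in\mathbb B}|\mathbf a_{m,q}^H\mathbf y_m|^2. \tag{1}$$
For $\mathbb B=\mathbb M$, Parseval's identity gives $S_q=\|\boldsymbol\Psi_q^H\mathbf y\|_2^2/N$. Thus $\hat{\mathbb T}_{\mathbb M}$ selects the $K$ highest entries of the matched-filter velocity spectrum of [1]. We call it *the matched filter*.

### B. Known inequalities

Besides textbook results, we use the following.

- **(F1)** [12] Sample $k$ values without replacement from a list contained in an interval of length $w$. Their sum is within $w\sqrt k\log N$ of its mean, except with probability at most $2e^{-2\log^2N}$.
- **(F2)** [13] Let $(\xi_i,\xi_i')$ be independent pairs of jointly Gaussian standard real variables, with correlations in $[0,r]$. If $A$ depends on $(\xi_i)$ and $A'$ on $(\xi'_i)$, then $\Pr(A\cap A')\le(\Pr A\,\Pr A')^{1/(1+r)}$.
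- **(F3)** [14, Thm. 2.2] Sample $K$ matrices without replacement from a list of positive semidefinite $d\times d$ matrices with average $\mathbf I$ and norms at most $B$. For $0<\delta<1$, their sum dominates $(1-\delta)K\mathbf I$, except with probability at most $de^{-\delta^2K/(2B)}$.

## IV. Performance Analysis

### A. The code and the inverse covariance

Call a code *regular* if
$$\max(\mu_I,\mu_B)\le L^{-1/2}\log N \tag{2}$$
and
$$\max_{d\neq0}\Big|\sum_m|Z_m(d)|^2-(N-L)\Big|\le\sqrt{NL}\,\log^2N. \tag{3}$$

**Lemma 1.** *The random code is regular w.h.p.*

*Proof.* See Appendix A. ∎

From now on the code is any fixed regular code. By Lemma 1, all conclusions also hold for the random code.

**Lemma 2.** *Fix $0<\eta<\alpha/2$ and put $\kappa=N^\eta L^{-1/2}$. Suppose $(1+\epsilon)L\le K\le N-2$, and put $h=L/K$ and $\gamma=h/(1-h)$. Then w.h.p. every $\boldsymbol\Sigma_m(\mathbb T)$ is invertible, and $G_m(q,q')=\mathbf a_{m,q}^H\boldsymbol\Sigma_m(\mathbb T)^{-1}\mathbf a_{m,q'}$ satisfies*
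$$\begin{aligned}
|G_m(q,q)-h|&\le\kappa h&&(q\in\mathbb T),\\
|G_m(q,q)-\gamma|&\le\kappa h&&(q\notin\mathbb T),\\
|G_m(q,q')|&\le\kappa h/2&&(q\ne q').
\end{aligned} \tag{4}$$

*Proof.* See Appendix B. ∎

### B. Fluctuations of the velocity spectrum

Let $\phi(s)=s-\log(1+s)$ for $s>-1$. This is the rate function of a centered unit exponential variable. Since $\phi$ is convex and $\phi(0)=0$,
$$\phi(ts)\le t\phi(s)\quad(0\le t\le1),\qquad \phi(ts)\ge t\phi(s)\quad(t\ge1,\ ts>-1). \tag{5}$$

**Lemma 3.** *Suppose $\mathbb B=\mathbb M$ or $K=O(L)$. Let $\beta\ge\max(K,\sqrt L)/L$ and $s,s'>0$ satisfy $\beta s+(1+\beta)s'\le1-\epsilon$. Then, w.h.p. over $\mathbb T$,*
$$\mathrm E\big[\,|\mathbb T\setminus\hat{\mathbb T}_{\mathbb B}|\ \big|\ \mathbb T\big]\le Ne^{-|\mathbb B|\phi(s)}+Ke^{-|\mathbb B|\phi(-s')}. \tag{6}$$

*Proof.* See Appendix C. ∎

The converses require deviations of this size to occur.

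**Lemma 4.** *Let $\mathbb Q\subset\mathbb N$ with $|\mathbb Q|\to\infty$. Let $z_{m,q}$, for $m\in\mathbb M$ and $q\in\mathbb Q$, be jointly circular Gaussian with unit variances and independent across $m$. Suppose $|\mathrm E z_{m,q}\bar z_{m,q'}|=o(1/\log N)$ for $q\ne q'$. For deterministic weights $c_{m,q}=1+o(1)$, put*
$$W_q=\frac1M\sum_mc_{m,q}(|z_{m,q}|^2-1).$$
*Let $s$ stay in a compact subset of $(-1,\infty)$, with $M\phi(s)\le(1-\epsilon)\log|\mathbb Q|$. Then w.h.p. $\max_qW_q\ge s$ if $s>0$, and $\min_qW_q\le s$ if $s<0$.*

*Proof.* See Appendix D. ∎

### C. Recovery of almost all velocities

**Theorem 1.** *Let $M\to\infty$ and $K_{\rm hit}=N/\sqrt{M\log M}$.*

1. *If $K\le(1-\epsilon)K_{\rm hit}$, the hit rate of the matched filter tends to one in probability.*
2. *If $(1+\epsilon)K_{\rm hit}\le K=o(N)$, the hit rate of every estimator tends to zero in probability. When $M\ge\log^3N$, this holds for every code with $\max_mL_m\le(1+o(1))L$, regular or not.*

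*Proof.* See Appendix E. ∎

### D. Recovery of all velocities

Define $s_+>0$ and $s_-\in(0,1)$ by
$$M\phi(s_+)=\log N,\qquad M\phi(-s_-)=\log(N/\sqrt M), \tag{7}$$
and set
$$K_{\rm mf}=\frac NM\cdot\frac{1-s_-}{s_++s_-},\qquad K_{\rm ex}=\frac NM\cdot\frac{1+s_+}{s_++s_-}=K_{\rm mf}+\frac NM. \tag{8}$$
We have $s_-\le s_+$, and $\frac12\big(\frac s{1+s}\big)^2\le\phi(s)\le\frac12s^2$ for $s>0$. Hence
$$K_{\rm mf}\le\frac N{\sqrt{2M\log N}},\qquad K_{\rm ex}\ge\frac N{\sqrt{8M\log N}}. \tag{9}$$
If $M\ge c\log N$, then $s_+$ is bounded and $1-s_-$ is bounded away from zero. In that case $K_{\rm mf}\asymp K_{\rm ex}>L$.

**Theorem 2.** *Let $M\ge c\log N$. The matched filter is exact w.h.p. if $K\le(1-\epsilon)K_{\rm mf}$. It is exact with probability tending to zero if $(1+\epsilon)K_{\rm mf}\le K\le(1-\epsilon)N$.*

*Proof.* See Appendix F. ∎

To go further we use a Capon filter [15] with a cap on its sidelobes, as in [16]. The cap limits the damage from errors in a preliminary estimate. The *two-stage estimator* has parameters $\delta,\kappa,\omega$, which are chosen in Appendix G.

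1. Let $\mathbb B$ be the first $\lceil\delta M\rceil$ carriers, and compute $\hat{\mathbb T}_{\mathbb B}$.
2. For each $m\notin\mathbb B$ and $q\in\mathbb N$, solve
$$\min_{\mathbf w}\sum_{t\in\hat{\mathbb T}_{\mathbb B}\setminus\{q\}}|\mathbf w^H\mathbf a_{m,t}|^2\quad\text{s.t.}\quad \mathbf w^H\mathbf a_{m,q}=1,\quad \max_{t\ne q}|\mathbf w^H\mathbf a_{m,t}|\le\kappa. \tag{10}$$
Call a minimizer $\mathbf w_{m,q}$ and the minimum $\hat J_{m,q}$.
3. Select the $K$ cells with the largest values of
$$\tilde S_q=\frac1{M-|\mathbb B|}\sum_{m\notin\mathbb B}\frac{|\mathbf w_{m,q}^H\mathbf y_m|^2}{\hat J_{m,q}+\omega}.$$

This takes at most $MN$ convex programs of polynomial size.

**Theorem 3.**

1. *If $M\ge c\log N$ and $K\le(1-\epsilon)K_{\rm ex}$, a polynomial-time estimator is exact w.h.p. One may use the matched filter when $K\le(1-\epsilon/2)K_{\rm mf}$, and the two-stage estimator otherwise.*
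2. *For every $2\le M\le N^{1-\alpha}$, if $(1+\epsilon)K_{\rm ex}\le K\le(1-\epsilon)N$, then every estimator is exact with probability tending to zero.*

*Proof.* See Appendices G and H. ∎

## V. Evaluation of the Thresholds

### A. Three regimes for exact recovery

*Many carriers.* If $M/\log N\to\infty$, then
$$K_{\rm ex}\sim K_{\rm mf}\sim\frac{N}{\sqrt M\,\big(\sqrt{2\log N}+\sqrt{2\log N-\log M}\big)}.$$
The matched filter is therefore optimal, including the constant.

*Logarithmically many carriers.* Here adaptation gains a constant factor. The following limits are computed from (7) and (8).

| $\lim M/\log N$ | $K_{\rm mf}M/N$ | $K_{\rm ex}M/N$ |
|---|---|---|
| 1 | 0.05 | 1.05 |
| 10 | 0.69 | 1.69 |
| 100 | 3.06 | 4.06 |

*Few carriers.* If $M=o(\log N)$, then $s_+\to\infty$ and $K_{\rm ex}\sim N/M$. For prime $N$, exhaustive search attains this bound. Indeed, any $L_0$ of the vectors $\mathbf a_{0,q}$ are linearly independent by Chebotarëv's theorem [17]. If $K<L_0$, the span of any other $K$ of them meets the span indexed by $\mathbb T$ in a proper subspace, which almost surely does not contain $\mathbf y_0$. For composite $N$ in this regime we prove only the converse.

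### B. Velocities without profiles

Even when $\mathbb T$ is known, the profiles form a white Gaussian vector of dimension $KM$ observed through $N$ linear measurements. Every estimator of them has relative mean square error at least $1-N/(KM)$. This tends to one at $K=(1-\epsilon)K_{\rm hit}$. The radar then finds almost every velocity, while no profile estimate asymptotically improves on zero. The threshold $K_{\rm hit}$ exceeds the order guaranteed for the whole scene in [1] by the factor $\sqrt{M/\log M}\,\log MN$.

## VI. Conclusion

The limit $N/M$ applies to range profiles. Almost all velocities can be found up to $N/\sqrt{M\log M}$ targets. With at least logarithmically many carriers, all of them can be found up to $K_{\rm mf}+N/M$ targets. Neither limit can be improved by any processor.

These results are asymptotic, and they assume on-grid targets of equal mean power in the narrowband model. They do not assert that the matched filter is optimal under dominant clutter, where the field experiment of [1] shows that it fails.

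## Appendix A: Proof of Lemma 1

For each $d$, including $d=0$, put
$$u_m^{(i)}=\sum_{n<i}\big(1\{C_n=m\}-1/M\big)e^{j2\pi dn/N}.$$
The summands are independent, centered and bounded by one, with total variance at most $L$. Since $L\ge N^\alpha$, Bernstein's inequality gives $|u_m^{(i)}|\le\sqrt L\log N$ for all $m,d,i$ w.h.p. At $i=N$ this is (2), a bound of the kind proved in [1, Thm. 2].

Because $\sum_mu_m^{(i)}=0$,
$$\|\mathbf u^{(i+1)}\|_2^2-\|\mathbf u^{(i)}\|_2^2-(1-1/M)=2\operatorname{Re}\big(e^{-j2\pi di/N}u^{(i)}_{C_i}\big),$$
and the right side is a martingale difference. Stop when some $|u_m^{(i)}|$ exceeds $\sqrt L\log N$. By Azuma's inequality, the stopped sum exceeds $\sqrt{NL}\log^2N$ in modulus with probability at most $2e^{-\log^2N/8}$. A union bound over $d\ne0$ gives (3). ∎

## Appendix B: Proof of Lemma 2

Fix $m$, omit it from the notation, and put $r=L_m$. Start from $\mathbb S_N=\mathbb N$ and delete uniformly random cells one at a time, so that $\mathbb S_k$ is a uniform $k$-subset. Reverse deletion with a different sampling law is used in [18].

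For $k\ge K$ and large $N$, we have $r/k\le\theta_*:=1/(1+\epsilon/2)$. Fix an even integer $p\ge4$, and let $\|\cdot\|_p$ denote the *entrywise* norm. Constants $C$ depend only on $p$ and $\epsilon$. Define
$$\mathbf X_k=\frac kr\big[\mathbf a_q^H\boldsymbol\Sigma(\mathbb S_k)^{-1}\mathbf a_{q'}\big]_{q,q'\in\mathbb S_k},\qquad \Phi_k=\|\mathbf X_k-\mathbf I\|_p^p .$$
By (2), $\Phi_N\le N^2(2L^{-1/2}\log N)^p$. We show that deletion increases this bound by only a constant factor in expectation.

*Step 1: one deletion.* Put $c_0=(1-\theta_*)/2$. Suppose $\boldsymbol\Sigma(\mathbb S_k)$ is invertible and $\Phi_k\le c_0^p$. Write $\theta=r/k$, $\mathbf X=\mathbf X_k$ and $\mathbf R=\mathbf X-\mathbf I$. Let $\mathbf F$ and $\mathbf Y$ be the diagonal and off-diagonal parts of $\mathbf R$.

The matrix $\theta\mathbf X$ is an orthogonal projection, so $\theta\mathbf X^2=\mathbf X$. Consequently
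$$\theta\sum_t|X_{qt}|^2=X_{qq}\in[\tfrac12,\tfrac32], \tag{11}$$
$$\theta\mathbf Y^2=(1-\theta)\mathbf X-\theta(\mathbf R+\mathbf{RF}+\mathbf{FR}-\mathbf F^2). \tag{12}$$

Since $1-\theta X_{tt}\ge c_0$, deleting any cell $t$ preserves invertibility. Put $u_t=(1-\theta X_{tt})^{-1}$ and
$$\Delta^t_{qq'}=-\frac{X_{qq'}}k+\frac{k-1}k\,\theta u_tY_{qt}Y_{tq'}\qquad(q,q',t\in\mathbb S_k).$$
By the Sherman–Morrison formula, $\mathbf X_{k-1}-\mathbf I$ is $\mathbf R+\boldsymbol\Delta^t$ with row and column $t$ removed. Thus $\Phi_{k-1}\le\|\mathbf R+\boldsymbol\Delta^t\|_p^p$.

Let $\mathrm E_t$ denote the average over $t\in\mathbb S_k$, and put $\Theta=\|\mathbf R\|_p+N^{1/p}r^{-1/2}$. We will use $\|\mathbf X\|_p\le\sqrt r\,\Theta$.

*Step 2: the mean increment.* Write $u_t=(1-\theta)^{-1}+\theta e_t$, where $|e_t|\le C|R_{tt}|$. By (12), the leading terms of $\mathrm E_t\boldsymbol\Delta^t$ cancel:
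$$\mathrm E_t\boldsymbol\Delta^t=-\frac{\mathbf X}{k^2}+\frac{(k-1)\theta}{k^2}\Big[\theta\mathbf Y\operatorname{diag}(\mathbf e)\mathbf Y-\frac{\mathbf R+\mathbf{RF}+\mathbf{FR}-\mathbf F^2}{1-\theta}\Big].$$

Consider the linear map $\mathbf e\mapsto\theta\mathbf Y\operatorname{diag}(\mathbf e)\mathbf Y$ on arbitrary vectors. By (11) and Cauchy–Schwarz, its $\ell_\infty\to\ell_\infty$ norm is at most $2$. Also,
$$\|\theta\mathbf Y\operatorname{diag}(\mathbf e)\mathbf Y\|_2^2=\sum_{q,t}e_q\bar e_t\,|\theta(\mathbf Y^2)_{qt}|^2\le C\theta^{-1}\|\mathbf e\|_2^2 .$$
For the last inequality, (12) gives $|\theta(\mathbf Y^2)_{qt}|\le C|X_{qt}|$, and (11) bounds the row sums.

By Riesz–Thorin interpolation, the $\ell_p\to\ell_p$ norm of the map is at most $C\theta^{-1/2}$. Therefore
$$\|\mathrm E_t\boldsymbol\Delta^t\|_p\le C\frac{\sqrt\theta}k\,\Theta. \tag{13}$$

*Step 3: higher moments.* We have
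$$V_{qq'}:=\mathrm E_t|\Delta^t_{qq'}|^2\le\frac{2|X_{qq'}|^2}{k^2}+C\frac\theta k\sum_t\theta|Y_{qt}|^2\,|Y_{tq'}|^2 .$$
The matrix $(\theta|Y_{qt}|^2)$ has row and column sums at most $2$, so its operator norm on $\ell_{p/2}$ is at most $2$. Hence
$$\|\mathbf V\|_{p/2}\le C\frac\theta k\,\Theta^2. \tag{14}$$
Since $\Phi_k\le1$, we also have
$$\mathrm E_t\|\boldsymbol\Delta^t\|_p^p\le C\frac{\|\mathbf X\|_p^p}{k^p}+C\frac{\theta^p}k\sum_t\Big(\sum_q|Y_{qt}|^p\Big)^2\le C\frac\theta k\,\Theta^p. \tag{15}$$

*Step 4: iteration.* Apply to each entry the inequality
$$|a+b|^p\le|a|^p+p|a|^{p-2}\operatorname{Re}(\bar ab)+C\big(|a|^{p-2}|b|^2+|b|^p\big).$$
Hölder's inequality and (13)–(15) give
$$\mathrm E_t\Phi_{k-1}\le\Phi_k+C\sqrt r\,k^{-3/2}\big(\Phi_k+Nr^{-p/2}\big).$$
Freeze the process when $\Phi_k$ first exceeds $c_0^p$. Since $\sum_{k>r}\sqrt r\,k^{-3/2}\le2$, the frozen process has expectation at most $CN^2(L^{-1/2}\log N)^p$ at every $k\ge K$.

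Take $p$ large in terms of $\eta$. By Markov's inequality, for each $k\ge K$ the frozen value is at most $(N^{\eta/2}L^{-1/2})^p<c_0^p$, except with probability $N^{-4}$. On this event the process has not been frozen, and
$$\|\mathbf X_k-\mathbf I\|_\infty\le N^{\eta/2}L^{-1/2}. \tag{16}$$

*Step 5: cells outside $\mathbb T$.* Adding one or two uniformly random new cells to $\mathbb T$ gives another uniform subset. Each particular extension has conditional probability at least $N^{-2}$. So, except with probability $3MN^{-2}$, (16) holds for all carriers and all sets $\mathbb T\cup\{q,q'\}$.

Now remove the added cells. Removing $t$ replaces $G(q,q')$ by
$$G(q,q')+\frac{G(q,t)G(t,q')}{1-G(t,t)},$$
and this formula also holds when $q=t$ or $q'=t$. The denominators are bounded below. With (2), we obtain (4) with errors $O(hN^{\eta/2}L^{-1/2})=o(\kappa h)$. ∎

## Appendix C: Proof of Lemma 3

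Put $\chi_q=1\{q\in\mathbb T\}$. Given $\mathbb T$, the variables $L^{-2}|\mathbf a_{m,q}^H\mathbf y_m|^2$ are exponential and independent across $m$. Their means are
$$v_{m,q}=\chi_q\frac{L_m^2}{L^2}+\frac1{L^2}\sum_{t\in\mathbb T\setminus\{q\}}|Z_m(t-q)|^2 .$$
Parseval's identity gives $\sum_{d\ne0}|Z_m(d)|^2=L_m(N-L_m)$. Condition on $\chi_q$, and apply (F1) and (2). W.h.p., for all $m$ and $q$,
$$v_{m,q}=\chi_q\frac{L_m^2}{L^2}+\frac{KL_m(N-L_m)}{(N-1)L^2}+O\Big(\frac{\sqrt K\log^3N}L\Big). \tag{17}$$
In particular, $v_{m,q}\le(1+o(1))(\beta+\chi_q)$.

Let $b$ be the average over $m\in\mathbb B$ of the middle term in (17). We claim that w.h.p.
$$\mathrm E[S_q\mid\mathbb T]=b+\chi_q+o(1)\quad\text{for all }q. \tag{18}$$
If $K=O(L)$, this follows from (17). If $\mathbb B=\mathbb M$, average over $m$ before applying (F1). By (3), the sampled values then lie in an interval of length $2(NL)^{-1/2}\log^2N$. The resulting error is $O(L^{-1/2}\log^3N)$, which proves the claim.

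For a unit exponential $\xi$, a weight $a\in[0,1]$ and $\lambda<1$,
$$\log\mathrm Ee^{\lambda a(\xi-1)}=\phi(-\lambda a)\le\phi(-\lambda),$$
and $\sup_{\lambda<1}[\lambda s-\phi(-\lambda)]=\phi(s)$. Take the level $b+\beta s+\epsilon/2$. By Chernoff's bound, an empty cell lies above it with probability at most $e^{-|\mathbb B|\phi(s)}$. An occupied cell lies below it with probability at most $e^{-|\mathbb B|\phi(-s')}$.

If an occupied cell above the level is missed, then all selected cells are above the level. The number of misses is then at most the number of empty cells above it. Otherwise, it is at most the number of occupied cells below the level. This proves (6). ∎

## Appendix D: Proof of Lemma 4

Let $A_q$ be the event $W_q\ge s$ if $s>0$, and $W_q\le s$ if $s<0$. We first show that $\Pr A_q\ge|\mathbb Q|^{-1+\epsilon/2}$ for large $N$. Choose the least likely $q$ for each $N$ and pass to subsequences.

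- If $M$ is bounded, $\Pr A_q$ is bounded below, since all $|z_{m,q}|$ can be large, or all small.
- If $M\to\infty$ and $Ms^2$ is bounded, $\Pr A_q$ is bounded below by the central limit theorem.
- If $Ms^2\to\infty$, the Gärtner–Ellis theorem [19, Thm. 2.3.6] gives $\Pr A_q=e^{-(1+o(1))M\phi(s)}$. When $s$ has a nonzero limit, apply it to $W_q$ at speed $M$, with limiting cumulant function $\phi(-\lambda)$. When $s\to0$, apply it to $W_q/|s|$ at speed $Ms^2$, with limit $\lambda^2/2$.

The events depend only on moduli, so for each pair $q\ne q'$ we may rotate the $z_{m,q'}$ to make the correlations nonnegative. By (F2) with $r=o(1/\log N)$,
$$\Pr(A_q\cap A_{q'})\le N^{2r}\Pr A_q\Pr A_{q'}=(1+o(1))\Pr A_q\Pr A_{q'}.$$
Since $\sum_q\Pr A_q\to\infty$, Chebyshev's inequality shows that some $A_q$ occurs w.h.p. ∎

## Appendix E: Proof of Theorem 1

*Part 1.* Apply Lemma 3, with $\epsilon/4$ in place of $\epsilon$, to
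$$\beta=\frac{\max(K,\sqrt L)}L,\qquad s=\frac{1-\epsilon/2}\beta,\qquad s'=\frac{\epsilon}{4(1+\beta)}.$$
Since $\beta\le(1-\epsilon)\sqrt{M/\log M}$, we have $M\phi(-s')\ge Ms'^2/2\to\infty$. It remains to show that $(N/K)e^{-M\phi(s)}\to0$.

If $K<\sqrt L$, then $s\ge\sqrt L/2$, and this is immediate. Otherwise $N/K\le2Ms$ and
$$s\ge s_0:=(1+\epsilon/2)\sqrt{\log M/M}.$$
For large $M$, the function $M\phi(s)-\log(Ms)$ increases on $[s_0,\infty)$. Its value at $s_0$ is $\frac12\big((1+\epsilon/2)^2-1+o(1)\big)\log M$, which tends to infinity.

*Part 2.* Put $\rho=N/K\to\infty$, so that $h=L/K=\rho/M\to0$. W.h.p. every $\boldsymbol\Sigma_m(\mathbb T)$ is invertible and
$$G_m(t,t)\le(1+o(1))h\qquad(t\in\mathbb T). \tag{19}$$
For regular codes this follows from Lemma 2. For the other codes in the statement it follows from (F3), because $M\ge\log^3N$ implies $K/(L\log N)\to\infty$.

Let $\tau$ be uniform in $\mathbb T$. The expected hit rate is $\Pr(\tau\in\hat{\mathbb T})$. Consider a second law $Q$, under which $(\mathbb T,\tau)$ is unchanged but the echo of $\tau$ is omitted. Under $Q$, given the echo and $\mathbb T\setminus\{\tau\}$, the cell $\tau$ is uniform among $N-K+1$ cells. Hence
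$$Q(\tau\in\hat{\mathbb T})\le\frac K{N-K+1}\le\frac2\rho .$$

Condition on a pair $(\mathbb T,\tau)$ satisfying (19), and put $\gamma_m=G_m(\tau,\tau)/(1-G_m(\tau,\tau))$. By the rank-one inverse and determinant formulas, the log-likelihood ratio of the true law to $Q$ is
$$\Lambda=\sum_m\big[\gamma_m(\xi_m-1)+\phi(\gamma_m)\big].$$
Here the $\xi_m=|\mathbf a_{m,\tau}^H\boldsymbol\Sigma_m(\mathbb T)^{-1}\mathbf y_m|^2/G_m(\tau,\tau)$ are independent unit exponentials under the true law. Unused carriers are omitted from the sum.

The function $\rho^2/\log\rho$ is eventually increasing, and $\rho\le\sqrt{M\log M}/(1+\epsilon)$. Therefore
$$\sum_m\gamma_m^2\le(1+o(1))\frac{\rho^2}M\le\frac{2\log\rho}{1+\epsilon}.$$
So $\Lambda$ has mean at most $\log\rho/(1+\epsilon)$ and variance at most $2\log\rho$. With $\lambda=\log\rho/(1+\epsilon/2)$, Chebyshev's inequality gives $\Pr(\Lambda>\lambda)\to0$. Changing measure on the event $\Lambda\le\lambda$ and averaging over $(\mathbb T,\tau)$ yields
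$$\Pr(\tau\in\hat{\mathbb T})\le o(1)+2e^\lambda/\rho\to0.\qquad∎$$

## Appendix F: Proof of Theorem 2

*Success.* Take $\beta=(1-\epsilon)K_{\rm mf}/L$, $s=(1+\delta)s_+$ and $s'=(1+\delta)s_-$. Then
$$\beta s+(1+\beta)s'=(1+\delta)\big(1-\epsilon(1-s_-)\big),$$
which stays below one by a fixed margin for small fixed $\delta>0$. By (5), (7) and (9), the right side of (6) is at most $N^{-\delta}+(N/\sqrt M)^{-\delta}\to0$.

*Failure.* Put $\beta=K/L$, which is bounded away from zero. Since $M\to\infty$, (17) gives $v_{m,q}=(1+o(1))(\beta+\chi_q)$. For $q\ne q'$, the conditional covariance of $L^{-1}\mathbf a_{m,q}^H\mathbf y_m$ and $L^{-1}\mathbf a_{m,q'}^H\mathbf y_m$ is
$$L^{-2}\sum_{t\in\mathbb T}Z_m(t-q)Z_m(q'-t).$$
The terms $t=q,q'$ contribute $O(L^{-1/2}\log N)$. Each other term has modulus at most $L^{-1}\log^2N$. The sum over all $t\in\mathbb N$ equals $NL^{-2}Z_m(q'-q)$. Apply (F1) to the real and imaginary parts, with the terms $t=q,q'$ set to zero. W.h.p. all these covariances are $O(\beta L^{-1/2}\log^3N)$.

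The standardized filter outputs therefore satisfy the hypotheses of Lemma 4, and (18) gives
$$S_q=b+\chi_q+(\beta+\chi_q)W_q+o(1).$$
By (9) and $K_{\rm mf}\asymp K_{\rm ex}$, we have $\log K\ge(1-o(1))\log(N/\sqrt M)$. Apply Lemma 4 to $\mathbb N\setminus\mathbb T$ and to $\mathbb T$, using (5). W.h.p. there are $q\notin\mathbb T$ and $\tau\in\mathbb T$ with $W_q\ge(1-\delta)s_+$ and $W_\tau\le-(1-\delta)s_-$. For small fixed $\delta$,
$$S_q-S_\tau\ge(1-\delta)\big(1+\epsilon(1-s_-)\big)-1-o(1)>0.\qquad∎$$

## Appendix G: Proof of Theorem 3, Part 1

By Theorem 2 we may assume $K>(1-\epsilon/2)K_{\rm mf}$. Together with $K\le(1-\epsilon)(K_{\rm mf}+L)$, this gives $\beta_0:=K_{\rm mf}/L<2/\epsilon$. By (7) and (8), it follows that $M\asymp\log N$ and $\beta_0\asymp1$.

Put $\beta=(1-\epsilon)\beta_0$, so that $K\le(1+\beta)L$. Since $(1+1/\beta_0)(1-s_-)=1+s_+$, we can fix $\delta\in(0,1/4)$ such that $s=(1+2\delta)s_+$ and $s'=(1+2\delta)s_-$ satisfy
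$$(1+1/\beta)(1-s')\ge1+s+\delta. \tag{20}$$

*The preliminary estimate.* Apply Lemma 3 with $1+\beta$ in place of $\beta$, and with both deviations equal to $1/(6+4\beta)$. Because $|\mathbb B|\ge\delta c\log N$, the bound (6) is at most $2N^{1-c_1}$ for a constant $c_1>0$. Thus w.h.p.
$$|\mathbb T\,\triangle\,\hat{\mathbb T}_{\mathbb B}|\le N^{1-c_1/2}.$$
Set $\eta=\min(c_1/8,\alpha/4)$, $\kappa=N^\eta L^{-1/2}$ and $\omega=\kappa^2N^{1-c_1/2}$. Then $\omega\le MN^{-c_1/4}\to0$.

For any feasible $\mathbf w$, the objective in (10) is now within $\omega$ of the true interference
$$J(\mathbf w)=\sum_{t\in\mathbb T\setminus\{q\}}|\mathbf w^H\mathbf a_{m,t}|^2 .$$

*A good feasible filter.* Enlarge $\mathbb T$ at random to a uniform set $\mathbb T^+$ of size $\lceil(1+\beta)L\rceil$. Apply Lemma 2 to $\mathbb T^+$, and write $G_m^+$ for its quantities. By (4), the filter
$$\mathbf w=\boldsymbol\Sigma_m(\mathbb T^+)^{-1}\mathbf a_{m,q}/G^+_m(q,q)$$
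is feasible, and
$$J(\mathbf w)\le\frac1{G_m^+(q,q)}-1\{q\in\mathbb T^+\}=\beta+o(1).$$
Hence $J:=J(\mathbf w_{m,q})\le\beta+o(1)$ for all $m\notin\mathbb B$ and all $q$. The same bound holds if (10) is solved only to accuracy $\omega$.

*The final test.* Condition on $\mathbb T$ and on the echoes of the carriers in $\mathbb B$. The summands of $\tilde S_q$ are then independent exponentials. For $q\notin\mathbb T$, their means are $J/(\hat J_{m,q}+\omega)\le1$. For $q\in\mathbb T$, their means are at least
$$\frac{1+J}{J+2\omega}\ge1+\frac1\beta-o(1).$$
By (5), (7) and $M\asymp\log N$, both $(M-|\mathbb B|)\phi(s)$ and $(M-|\mathbb B|)\phi(-s')$ exceed $(1+\delta/2)\log N$ for large $N$. Chernoff's bound and a union bound give, w.h.p.,
$$\max_{q\notin\mathbb T}\tilde S_q\le1+s,\qquad \min_{q\in\mathbb T}\tilde S_q\ge(1+1/\beta-o(1))(1-s').$$
By (20), the estimator is exact. ∎

## Appendix H: Proof of Theorem 3, Part 2

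The prior on $\mathbb T$ is uniform, so maximum likelihood maximizes the probability of exact recovery. It suffices to show that w.h.p. exchanging some $\tau\in\mathbb T$ for some $q\notin\mathbb T$ strictly increases the likelihood.

Since $K_{\rm ex}>L$, Lemma 2 applies. Take $\eta=\alpha/4$, and condition on a set $\mathbb T$ satisfying (4). Define
$$z_{m,q}=\mathbf a_{m,q}^H\boldsymbol\Sigma_m(\mathbb T)^{-1}\mathbf y_m\big/\sqrt{G_m(q,q)} .$$
These variables are standard circular Gaussian and independent across $m$, with correlations $O(\kappa)$. W.h.p. all of them satisfy $|z_{m,q}|^2\le3\log N$.

*The likelihood of an exchange.* On carrier $m$, put
$$\mathbf P=\begin{pmatrix}1+G_m(q,q)&G_m(q,\tau)\\G_m(\tau,q)&G_m(\tau,\tau)-1\end{pmatrix},\qquad \mathbf f=\begin{pmatrix}\sqrt{G_m(q,q)}\,z_{m,q}\\\sqrt{G_m(\tau,\tau)}\,z_{m,\tau}\end{pmatrix}.$$
By (4), the diagonal entries of $\mathbf P$ are bounded away from zero, and the other entries are $O(\kappa h)$. The Woodbury and determinant formulas show that the exchanged covariance is invertible, and that the log-likelihood changes by
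$$\mathbf f^H\mathbf P^{-1}\mathbf f-\log|\det\mathbf P|.$$
Dropping the off-diagonal entries of $\mathbf P$ changes this by $O(\kappa h^2\log N)=o(h^2)$. What remains is
$$h_m(|z_{m,q}|^2-1)-\gamma_m(|z_{m,\tau}|^2-1)-\phi(-h_m)-\phi(\gamma_m),$$
where
$$h_m=\frac{G_m(q,q)}{1+G_m(q,q)}=(1+o(1))h,\qquad \gamma_m=\frac{G_m(\tau,\tau)}{1-G_m(\tau,\tau)}=(1+o(1))\gamma .$$
Since $\phi(-h)+\phi(\gamma)=h\gamma$ and $h=(1-h)\gamma$, the total change over all carriers is
$$M\gamma\big[(1-h)W_q-W_\tau-(1+o(1))h\big]. \tag{21}$$
Here $W_q$ and $W_\tau$ are as in Lemma 4, with weights $h_m/h$ and $\gamma_m/\gamma$.

*Existence of a favorable exchange.* Fix $\delta>0$ with $(1-\delta)(1+\epsilon)>1$, and put
$$s=\min\{(1-\delta)s_+,\,1/\delta\},\qquad s'=(1-\delta)s_- .$$
By (9), $\log K\ge(1-o(1))\log(N/\sqrt M)$. Also $\log(N-K)\sim\log N$. By (5) and Lemma 4, w.h.p. there are $q\notin\mathbb T$ and $\tau\in\mathbb T$ with $W_q\ge s$ and $W_\tau\le-s'$. For this pair, the bracket in (21) is at least
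$$s+s'-h(1+s+o(1)).$$
Whichever term attains the minimum defining $s$,
$$\frac{s+s'}{1+s}\ge(1-\delta)\frac{s_++s_-}{1+s_+}=(1-\delta)\frac L{K_{\rm ex}}\ge(1-\delta)(1+\epsilon)h .$$
Thus (21) is positive for large $N$. ∎

## References

[1] L. Wang, T. Huang and Y. Liu, "Theoretical analysis for extended target recovery in randomized stepped frequency radars," arXiv:1908.02929, 2019.

[2] T. Huang, Y. Liu, X. Xu, Y. C. Eldar and X. Wang, "Analysis of frequency agile radar via compressed sensing," *IEEE Trans. Signal Process.*, 2018.

[3] Y. Li, T. Huang, X. Xu, Y. Liu, L. Wang and Y. C. Eldar, "Phase transitions in frequency agile radar using compressed sensing," *IEEE Trans. Signal Process.*, 2021.

[4] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[5] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, 2015.

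[6] A. Fengler, S. Haghighatshoar, P. Jung and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, 2021.

[7] L. Ramesh, C. R. Murthy and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, 2021.

[8] C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, 2018.

[9] E. Abbe, A. S. Bandeira and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, 2016.

[10] M. Ndaoud and A. B. Tsybakov, "Optimal variable selection and adaptive noisy compressed sensing," *IEEE Trans. Inf. Theory*, 2020.

[11] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, 1999.

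[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[13] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[14] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, 2011.

[15] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, 1969.

[16] J. Liu, A. B. Gershman, Z.-Q. Luo and K. M. Wong, "Adaptive beamforming with sidelobe control: A second-order cone programming approach," *IEEE Signal Process. Lett.*, 2003.

[17] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, 2005.

[18] M. Dereziński and M. K. Warmuth, "Reverse iterative volume sampling for linear regression," *J. Mach. Learn. Res.*, 2018.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
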